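# The minimax constraint for normalized maximum likelihood in linear regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Gaussian linear regression, Rissanen's normalized maximum likelihood (NML) criterion requires a constraint on the estimated coefficients, and different constraints give different selection rules. We find the constraint with the smallest worst-case regret in code length against all convex constraints that are invariant under permutations and sign changes of the $k$ coefficients. It is given by the volume of the convex hull of the signed permutations of the estimate. It can be evaluated in $O(k^3)$ operations, and its regret has exact order $k^{1/5}$. The best convex constraint is an explicit sorted 1-norm, whose regret is asymptotic to $0.380\ldots\times k$. For a $k\times q$ coefficient matrix with $k\ge q\ge2$, the minimax regret against orthogonally invariant convex constraints lies between $c\sqrt q-C\ln(kq)$ and $C\sqrt q\ln(kq)$. Finally, for randomly rotated, exactly collinear candidates and any symmetric log-concave prior, the new criterion distinguishes as many models as the Bayes rule, up to a factor $\exp(O(k^{1/5}))$ and an arbitrarily small fixed increase in error probability.

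*Keywords:* Gaussian linear regression; Model selection; Normalized maximum likelihood; Minimax regret; Permutohedron

## 1. Introductory remarks and problem formulation

Consider the model $y=X_\gamma\beta+\varepsilon$. The matrix $X_\gamma\in\mathbb R^{n\times k}$ has rank $k<n$ and contains the regressors indexed by $\gamma$, and $\varepsilon\sim\mathcal N(0,\tau I)$. Let $\hat\beta$ and $\hat\tau$ be the maximum likelihood estimates. Throughout, $c$ and $C$ denote positive absolute constants whose values may change.

The NML code [22] does not exist for this model because its normalizing integral diverges. Rissanen [21] obtained a criterion by confining $\hat\beta$ to an ellipsoid and normalizing twice. Liski and Liski [13] noticed that other ellipsoids give other criteria. Giurcăneanu, Razavi and Liski [8] then treated any function $\rho$ whose sublevel sets are convex and satisfy $\operatorname{vol}\{\rho\le R\}=\eta R^{\zeta k}$.

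Replacing $\rho$ by $\rho^\zeta$, we may take $\zeta=1$. With the hyper-parameter terms neglected as in [8], their Eq. (22) becomes

$$
L_\rho(y;\gamma)=\frac{n-k}{2}\ln\hat\tau-\ln\Gamma\Big(\frac{n-k}{2}\Big)+\ln\frac{k\det(X_\gamma^\top X_\gamma)^{1/2}}{(n\pi)^{k/2}}+\ln v_\rho(\hat\beta),\tag{1}
$$

where $v_\rho(\beta)=\operatorname{vol}\{b:\rho(b)\le\rho(\beta)\}$.

The study [8] examines three ellipsoidal constraints and the rhomboidal constraint $\|\beta\|_1$, and it finds no overall winner. It leaves open which constraint should be used. The choice matters: the Euclidean and rhomboidal code lengths can differ by order $k\ln k$. We answer the question by the principle that defines NML itself, namely by minimizing the worst-case excess over the best choice made with hindsight.

Related work either fixes the shape of the constraint or assumes a known source. Mourtada [17] computes the parametric complexity of a given convex parameter set. Ramirez and Sapiro [20] construct regularizers that are universal over a scale parameter. Leong et al. [12] find the best star body of unit volume for a known data distribution. Here the shape ranges over a nonparametric class and the data are arbitrary.

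The results are as follows.

(i) Section 2 identifies the minimax constraint and the best convex constraint. Convexity, which is assumed throughout [8], forces a regret that is linear in $k$.

(ii) Section 3 contains the main theorems. Against convex constraints invariant under signed permutations, the minimax regret has order $k^{1/5}$. For square coefficient matrices with $d$ entries and orthogonally invariant convex constraints, it is $d^{1/4+o(1)}$.

(iii) Section 4 applies the result to selection among randomly rotated collinear candidates, where the four criteria of [8] can fail.

The longer proofs are in the appendices.

## 2. Parametric complexity of the choice of constraint

### 2.1. General case

We treat two settings together.

- **One response.** Here $\beta\in\mathbb R^d$ with $d=k$, and $G$ is the group of signed permutations. We call $G$-invariant objects *symmetric*. Examples are the $p$-norms and the sorted 1-norms [2].
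- **Several responses.** Here $\beta\in\mathbb R^{k\times q}$ with $k\ge q\ge2$ and $d=kq$. The group $G$ acts by $\beta\mapsto U\beta U'$ with $U,U'$ orthogonal. Examples of invariant norms are the Frobenius, nuclear and operator norms. For i.i.d. noise, (1) applies with regressor matrix $I_q\otimes X_\gamma$.

**Definition 2.1.** A *constraint* is a measurable $\rho:\mathbb R^d\to[0,\infty)$ such that $\operatorname{vol}\{\rho\le R\}=\eta R^d$ for some $\eta>0$ and all $R>0$. It is *convex* if these sets are convex. Its *regret* is

$$
\operatorname{reg}(\rho)=\sup_{\beta\ne0}\ \sup_{\rho'}\ \big[\ln v_\rho(\beta)-\ln v_{\rho'}(\beta)\big],
$$

where $\rho'$ runs over the convex $G$-invariant constraints.

By (1), the regret is the largest possible value of $L_\rho-L_{\rho'}$. Define

$$
V(\beta)=\operatorname{vol}\operatorname{conv}(G\beta),\qquad \rho_*=V^{1/d},\qquad K_*=\{V\le1\},\qquad r=\ln\operatorname{vol}K_*.
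$$

The function $V$ is continuous, homogeneous of degree $d$, and positive away from the origin. Hence $K_*$ is compact.

**Proposition 2.1.**

(a) *Every constraint has regret at least $r$, and $\rho_*$ has regret $r$.*

(b) *Every convex constraint has regret at least $\ln\operatorname{vol}\operatorname{conv}K_*$. The norm with unit ball $\operatorname{conv}K_*$ attains this value.*

*In both cases, the function $v_\rho$ of a minimizer is unique almost everywhere.*

**Proof.** A convex invariant set that contains $\beta$ contains $\operatorname{conv}(G\beta)$, which is itself the unit ball of an invariant norm. Thus $\min_{\rho'}v_{\rho'}(\beta)=V(\beta)$.

It follows that $\operatorname{reg}(\rho)\le s$ if and only if $t^{1/d}K_*\subset\{v_\rho\le te^s\}$ for all $t>0$. The set on the right has volume $te^s$, and it is convex when $\rho$ is convex. Comparing volumes gives both bounds and their equality cases. □

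This is Shtarkov's argument [22], applied to the shape of the constraint. Some invariance is necessary. If $G$ contained only the sign changes, then $V(\beta)=2^k\prod|\beta_i|$, and $r$ would be infinite for $k\ge2$.

### 2.2. Evaluation of the minimax constraint

Let $x_1\ge x_2\ge\cdots$ be the sorted magnitudes of the entries of $\beta$, or its singular values in the matrix case. Put $S_j(x)=x_1+\cdots+x_j$. By the theory of weak majorization [15], $\operatorname{conv}(G\beta)$ consists of the points whose sorted vector $z$ satisfies

$$
S_j(z)\le S_j(x)\quad\text{for all }j.\tag{2}
$$

For one response this set is a signed permutohedron, and the usual decomposition into pyramids over the facets gives its volume (see [19] for these polytopes).

For a sorted list $x$ of length $p$, let $A(x)$ be the volume of the convex hull of its permutations after one coordinate is deleted. Let $x'$ be the first $j$ entries and $x''$ the rest. Each facet is a product of the polytopes of $x'$ and $x''$, so

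$$
V(x)=\frac1p\sum_{j=1}^p2^j\binom pjS_j\,A(x')V(x''),\qquad
A(x)=\frac1{p-1}\sum_{j=1}^{p-1}\binom pj\Big(S_j-\frac jpS_p\Big)A(x')A(x'').
$$

Here $V(\emptyset)=1$, and $A=1$ for a single entry. Only consecutive sublists occur. Thus $V(\hat\beta)$ takes $O(k^3)$ arithmetic operations.

The minimax criterion is (1) with last term $\ln V(\hat\beta)+r$. The constant $r$ depends only on $k$, and we write it as $r_k$.

### 2.3. The best convex constraint

Let $F_k$ be the distribution function of a sum of $k$ independent uniform variables on $[0,1]$. For integer $j$, the number $k!F_k(j)$ is a sum of Eulerian numbers: it counts the permutations of $k$ letters with fewer than $j$ descents.

**Theorem 2.1.** *For one response, the minimax convex constraint is the norm*

$$
\rho_E(\beta)=\sum_{j=1}^k\big[F_k(j)^{1/k}-F_k(j-1)^{1/k}\big]x_j .
$$

*Its regret is*

$$
-\frac1k\sum_{j=1}^k\ln F_k(j)=(\kappa+o(1))k,\qquad
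\kappa=\frac12\int_0^\infty\Big(\frac1s-\frac1{e^s-1}\Big)^2ds=0.380\ldots
$$

*The rhomboidal constraint has regret $\ln(k^k/k!)$. The Euclidean constraint has regret $\frac k2\ln k+O(k)$.*

The proof is in Appendix A.

## 3. The minimax regret

### 3.1. One response

**Theorem 3.1.** *For every $k\ge2$,*

$$
ck^{1/5}\le r_k\le Ck^{1/5}.
$$

*Equivalently, the union of all convex bodies of volume one in $\mathbb R^k$ that are invariant under signed permutations has volume $\exp(\Theta(k^{1/5}))$.*

Appendix B contains the proof. Table 1 compares the four constraints.

**Table 1.** Regret, in nats, against all symmetric convex constraints.

| Constraint | Regret |
|---|---|
| Euclidean | $\frac k2\ln k+O(k)$ |
| Rhomboidal | $k-O(\ln k)$ |
| Best convex, $\rho_E$ | $(0.380\ldots+o(1))k$ |
| Minimax, $\rho_*$ | $\Theta(k^{1/5})$ |

No assumption on $X_\gamma$ beyond full rank is involved. The results also apply in the coordinates $Q^{1/2}\hat\beta$ for any positive definite $Q$, since a linear map multiplies all volumes by the same factor. Each ellipsoid of [8,13,21] is a Euclidean ball in such coordinates. The corresponding minimax code is never more than $Ck^{1/5}$ longer than the ellipsoidal code, and on some data it is shorter by $\frac k2\ln k-O(k)$.

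The exponent $1/5$ comes from the metric entropy of concave functions, as does the rate of log-concave density estimation [10].

### 3.2. Several responses

Write $r_{k,q}$ for the minimax regret in the matrix setting.

**Theorem 3.2.** *For all $k\ge q\ge2$,*

$$
c\sqrt q-C\ln(kq)\le r_{k,q}\le C\sqrt q\,\ln(kq).
$$

*In particular, $r_{q,q}=d^{1/4+o(1)}$ with $d=q^2$.*

The proof, in Appendix C, uses the repulsion between singular values, which is responsible for the change of exponent. The upper bound grows only logarithmically with the number of regressors.

## 4. Selection among collinear candidates

When the candidates span the same subspace, they fit equally well and the constraint alone decides. We study a random version of this situation.

Let $X\in\mathbb R^{n\times k}$ have orthonormal columns. The candidates are $XU_1,\dots,XU_M$, where the $U_i$ are independent Haar orthogonal matrices. One candidate, chosen uniformly, generates $y$. Its coefficient vector is drawn independently from a symmetric log-concave density.

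Let $e_B(M)$ be the error probability of the Bayes rule, which knows that density and $\tau$. Let $e_*(M)$ be the error probability of the minimax criterion, with ties counted as errors.

**Proposition 4.1.**

(a) *If $0<\delta<1$ and $M'\le\delta^4k^{-2}e^{-r_k}M$, then $e_*(M')\le e_B(M)+6\delta$.*

(b) *Suppose that the coefficients are i.i.d., that their law and $\tau$ are fixed, and that $k\to\infty$. Let $D$ be the Kullback–Leibler divergence of $\beta_1+\mathcal N(0,\tau)$ from the centered Gaussian law of the same variance. If $\limsup k^{-1}\ln M<D$, then $e_*(M)\to0$. If $\liminf k^{-1}\ln M>D$, then $e_B(M)\to1$.*

See Appendix D for the proof.

For every non-Gaussian law in (b) we have $D>0$. The minimax criterion then separates exponentially many candidates, at the optimal rate.

By contrast, each ellipsoidal criterion of [8] takes the same value on all candidates. The rhomboidal criterion can be systematically wrong. For uniform coefficients and small $\tau$, the ratio $\|\hat\beta\|_1/(\sqrt k\|\hat\beta\|_2)$ converges to a value near $\sqrt3/2$ for the true candidate. For a false candidate it converges to the smaller value $\sqrt{2/\pi}$. Thus the error probability tends to one even when $M=2$.

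## 5. Conclusions

Relative to the invariant convex constraints, the choice left open in [8] has an essentially unique minimax solution. For one response its regret has order $k^{1/5}$, whereas every convex constraint has regret at least of order $k$. For square coefficient matrices, the exponent in the number of parameters is $1/4$.

The logarithmic gap in Theorem 3.2 remains open. The regret bounds concern code length, and the selection guarantee concerns the experiment of Section 4. We make no claim about prediction risk for general designs.

## Appendix A. Auxiliary results and proof of Theorem 2.1

We use the Brunn–Minkowski inequality and the following standard results.

- *Result 1* (Prékopa; see [3]). Marginals of log-concave functions are log-concave.
- *Result 2* [14]. A real log-concave variable $\xi$ with standard deviation $s$ has density at most $1/s$ and satisfies $P(|\xi-E\xi|\ge t)\le Ce^{-ct/s}$. In particular, $s\le2E\xi$ if $\xi\ge0$.
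- *Result 3* (Gilbert–Varshamov). There are at least $e^{m/8}$ binary words of length $m$ at mutual Hamming distances at least $m/4$.
- *Result 4* [4]. The concave functions on $[0,1]$ whose values and slopes are bounded by an absolute constant have uniform $\epsilon$-nets of size $\exp(C\epsilon^{-1/2})$, for $\epsilon\le1$.
- *Result 5* [3]. For a density proportional to $e^{-\Phi}$ on a convex set, with $\nabla^2\Phi$ positive definite, $\operatorname{Var}(a\cdot z)\le E[a^\top(\nabla^2\Phi)^{-1}a]$.

The next lemma is in the spirit of the link between small balls and entropy for Gaussian measures [11].

**Lemma A.1.** *Let $\xi$ be a centered log-concave random vector whose entries have standard deviations at most $s_a$. Then*

$$
-\ln P(\|\xi\|_\infty\le1)\le C\sum_a\ln(2+s_a)\,e^{-c/s_a}.
$$

**Proof.** The function $\phi(z)=-\ln P(\|\xi-z\|_\infty\le1)$ is convex by Result 1. Let $W$ be $\xi$ rounded to the nearest integer vector, and let $H$ denote entropy. Points with the same rounding are within distance one. Hence

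$$
\phi(0)\le E\phi(\xi)\le H(W)\le\sum_aH(W_a).
$$

Result 2 gives $E|W_a|\le C(1+s_a)e^{-c/s_a}$. Comparison with a two-sided geometric law shows that an integer variable with mean absolute value $w$ has entropy at most $C\min\{\sqrt w,\ln(2+w)\}$. Use the first bound for $s_a\le1$ and the second otherwise. □

**An exponential family.** The following construction is a maximum entropy approximation of a volume, as in [1]. Put $q=k$ in the case of one response. Let

$$
\mathcal C=\{z_1\ge\dots\ge z_q\ge0\},\qquad u_i=z_i-z_{i+1},\qquad z_{q+1}=0,
$$

so that $S_j=\sum_i\min(i,j)u_i$. Let $\mu$ be the image of Lebesgue measure on $\mathcal C$. For one response, $d\mu=2^kk!\,du$. For matrices its density is proportional to [7]

$$
\omega(z)=\prod_{i<j}(z_i^2-z_j^2)\prod_iz_i^{k-q}.
$$

For $\lambda\in[0,\infty)^q\setminus\{0\}$, define

$$
Z(\lambda)=\int e^{-\lambda\cdot S}d\mu,\qquad dP_\lambda=e^{-\lambda\cdot S}d\mu/Z(\lambda).
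$$

The law $P_\lambda$ is log-concave, and $Z$ is homogeneous of degree $-d$.

Given $x\ne0$, choose $\lambda$ to minimize $\lambda\cdot S(x)+\ln Z(\lambda)$. A minimizer exists by homogeneity and compactness of the simplex. Write $\bar x,\bar u,\bar S$ for the means of $z,u,S$ under $P_\lambda$. The first-order conditions give

$$
\bar S\le S(x),\qquad \bar S_j=S_j(x)\ \text{ if }\lambda_j>0,\qquad \lambda\cdot S(x)=\lambda\cdot\bar S=d.\tag{A.1}
$$

**Proof of Theorem 2.1.** Let $1_j$ consist of $j$ ones followed by zeros. Its orbit hull is $[-1,1]^k\cap\{\|b\|_1\le j\}$. Hence

$$
\theta_j:=\rho_*(1_j)=2F_k(j)^{1/k}.
$$

With $\theta_0=0$, this sequence is increasing, and it is concave by Brunn–Minkowski. Therefore $2\rho_E=\sum_j\theta_ju_j$ is a norm.

By (2), the hull of a sum of sorted vectors contains the sum of their hulls. Applying Brunn–Minkowski to $x=\sum u_j1_j$ gives $\rho_*\ge2\rho_E$. So the ball $\{2\rho_E\le1\}$ contains $K_*$. Its intersection with $\mathcal C$ is the simplex with vertices $0$ and $1_j/\theta_j$, all of which lie in $K_*$. The ball thus equals $\operatorname{conv}K_*$. Its volume is $2^k/\prod\theta_j$, which gives the exact regret.

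By Cramér's theorem, $-k^{-1}\ln F_k(\lceil tk\rceil)$ tends to a rate $I(t)$ that vanishes for $t\ge1/2$. The convergence is dominated by $\ln(1/t)$, because $F_k(j)\ge(j/k)^k$. For $t<1/2$ we have $I'(t)=-s$, where $t=t(s)=1/s-1/(e^s-1)$. Two integrations by parts give

$$
\int_0^{1/2}I(t)\,dt=-\int_0^\infty s\,t(s)t'(s)\,ds=\frac12\int_0^\infty t(s)^2ds.
$$

Averaging over permutations shows that the orbit hull contains a cube of half-side $\|\beta\|_1/k$. Thus $V(\beta)\ge(2\|\beta\|_1/k)^k$, with equality at $1_k$. The rhomboid through $\beta$ has volume $(2\|\beta\|_1)^k/k!$, which gives its regret.

For the Euclidean ball, the same inequality and $\|\beta\|_2\le\|\beta\|_1$ give the upper bound. The value $V(1_1)=2^k/k!$ gives the lower bound. □

## Appendix B. Proof of Theorem 3.1

Put $\theta_i=\sum_j\lambda_j\min(i,j)$. These are exactly the positive, nondecreasing sequences that are concave when extended by $\theta_0=0$. Under $P_\lambda$, the $u_i$ are independent exponential variables with rates $\theta_i$, and $Z(\lambda)=2^kk!/\prod\theta_i$.

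Partition $\{1,\dots,k\}$ into the blocks $B=\{i:h/2<i\le h\}$, for $h=k,\lfloor k/2\rfloor,\dots,1$. On each block, $\theta_h/2\le\theta_i\le\theta_h$. Also $\sum h^{1/5}\le Ck^{1/5}$.

**Step 1: the volume of an orbit hull.** We show that, for $\lambda$ as in (A.1),

$$
V(x)\ge Z(\lambda)\,e^{k-Ck^{1/5}}.\tag{B.1}
$$

Fix a block and rescale its variables so that $\theta_h=1$. Define

$$
D_j=\sum_{i\in B}\min(i,j)(u_i-\bar u_i),\qquad \bar D_j=\sum_{i\in B}\min(i,j)\bar u_i.
$$

Let $h'\in[h,2h)$ be a power of two. For each dyadic interval $[a,a+\ell]\subset[0,h']$ with $\ell\ge2$, set $t=\ell/h^{4/5}$ and impose

$$
\big|D_{a+\ell/2}-\tfrac12(D_a+D_{a+\ell})\big|\le h^{6/5}\min(t,1/t)^{1/2}.\tag{B.2}
$$

Impose also $|D_{h'}|\le h^{6/5}$ and $|\sum_{i\in B}\theta_i(u_i-\bar u_i)|\le1$. Call the resulting event $A_B$.

The variable in (B.2) has standard deviation at most $\ell^{3/2}$. The ratio of this to the allowed deviation is at most $\max(t,t^2)$. There are at most $2h^{1/5}/t$ intervals of length $\ell$. Summing over the dyadic values of $t$ in Lemma A.1 gives

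$$
P_\lambda(A_B)\ge e^{-Ch^{1/5}},
$$

since the two additional conditions cost only $O(\ln2h)$. On $A_B$ the density of the block is at most $e^{1-|B|}\prod_{i\in B}\theta_i$. Hence

$$
\operatorname{vol}A_B\ge e^{|B|-Ch^{1/5}}\Big/\prod_{i\in B}\theta_i.
$$

Successive midpoint interpolation in (B.2) gives $\max_j|D_j|\le Ch^{6/5}$ on $A_B$. For $j\ge\min B$ we have $\bar D_j\ge h^2/4$. For $1\le j\le\min B$, the ratio $D_j/\bar D_j$ is constant. Thus $D_j\le\delta_B\bar D_j$ for all $j$, with $\delta_B=Ch^{-4/5}$.

Undo the rescalings. The product of the sets $A_B/(1+\delta_B)$ lies in $\{S\le\bar S\}$, and the shrinking costs at most $Ch^{1/5}$ in log-volume per block. Together with (2) and (A.1), this proves (B.1).

**Step 2: reduction to exponential variables.** Let $\Theta$ be the set of the sequences $\theta$ above with $\prod\theta_i=2^k$. These correspond to the norms $\theta\cdot u$ whose unit ball has volume one. Put $\rho_\circ=\min_{\theta\in\Theta}\theta\cdot u$.

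The ball of the norm $\lambda\cdot S$ through $x$ has volume $k^kZ(\lambda)/k!\le e^kZ(\lambda)$. So (B.1) gives $V\le\rho_\circ^k\le e^{Ck^{1/5}}V$. Since $\operatorname{vol}\{\rho_\circ\le1\}=\frac1{k!}\int e^{-\rho_\circ}d\mu$, we obtain

$$
\mathcal W\le e^{r_k}\le e^{Ck^{1/5}}\mathcal W,\qquad
\mathcal W=\int\max_{\theta\in\Theta}f_\theta(u)\,du,\qquad f_\theta(u)=\prod_i\theta_ie^{-\theta_iu_i}.\tag{B.3}
$$

**Step 3: the upper bound.** We use chaining, as is done for other Shtarkov integrals in [5,18]. Bound $\mathcal W$ by the product of the corresponding integrals over the blocks.

For $\theta\in\Theta$, concavity gives $2/k\le\theta_i\le2e$. In each block, split the range of $\theta_h$ into $O(\ln2k)$ dyadic intervals. Over all blocks this costs a factor at most $e^{Ck^{1/5}}$. After rescaling, the rates in a block lie in $[1,4]$, are concave, and have increments at most $8/h$.

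By Result 4, this class has nets of radius $\epsilon_s=2^{-s}h^{-2/5}/8$ and size at most $\exp(C2^{s/2}h^{1/5})$, for $s\ge0$. Let $\theta^s$ be a nearest point to $\theta$ in the $s$-th net. For $s\ge1$, the increments $\theta^s-\theta^{s-1}$ lie in a set $\mathcal A_s$ that obeys the same size bound. Their entries have magnitude at most $3\epsilon_s$.

Fix $\theta^0$ and put $w_i=u_i-1/\theta_i^0$. From $\ln t\le t-1$,

$$
f_\theta/f_{\theta^0}\le e^{-(\theta-\theta^0)\cdot w}.
$$

Under $f_{\theta^0}$ we have $Ee^{tw_i}\le e^{t^2}$ for $|t|\le1/2$. Hölder's inequality with weights $2^{-s}$ now gives, with the supremum over the $\theta$ assigned to $\theta^0$,

$$
E\sup_\theta\frac{f_\theta}{f_{\theta^0}}
\le\prod_{s\ge1}\Big(\sum_{a\in\mathcal A_s}Ee^{-2^sa\cdot w}\Big)^{2^{-s}}
\le\exp\Big(\sum_{s\ge1}2^{-s}(C2^{s/2}+1)h^{1/5}\Big).
$$

Summing over $\theta^0$ and multiplying over the blocks gives $\mathcal W\le e^{Ck^{1/5}}$.

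**Step 4: the lower bound.** Fix a smooth nonzero $\psi\ge0$ supported in $(0,1/2)$ with $|\psi''|\le1$. Let $m=\lfloor c_0k^{1/5}\rfloor$. For $\sigma\in\{0,1\}^m$ in a code from Result 3, define

$$
g_\sigma(t)=2+3t-t^2+m^{-2}\sum_{a=0}^{m-1}\sigma_a\psi(mt-a).
$$

This function is positive, nondecreasing and concave on $[0,1]$. Hence a multiple $\theta^\sigma$ of $(g_\sigma(i/k))_i$ belongs to $\Theta$.

Suppose $\sigma_a\ne\sigma'_a$. The log-ratio of the two rate sequences is constant on the second half of the $a$-th interval. It differs from that constant by at least $cm^{-2}$ on a fixed fraction of the interval. For large $k$, distinct codewords therefore satisfy $\sum_i\ln^2(\theta_i^\sigma/\theta_i^{\sigma'})\ge ckm^{-4}$. The ratios are bounded, so

$$
\int\sqrt{f_{\theta^\sigma}f_{\theta^{\sigma'}}}
=\prod_i\frac{2\sqrt{\theta_i^\sigma\theta_i^{\sigma'}}}{\theta_i^\sigma+\theta_i^{\sigma'}}\le e^{-ckm^{-4}}.
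$$

For small $c_0$ and large $k$, this is at most $2^{-m-1}$. By a union bound, each density is strictly the largest in the family with probability at least $1/2$ under its own law. Thus $\mathcal W\ge\frac12e^{m/8}$.

For the remaining $k\ge2$, we have $r_k>0$ because $K_*$ contains both the ball and the cube of volume one. □

## Appendix C. Proof of Theorem 3.2

### C.1. Upper bound

Set $S_0=0$. For an index interval $I=(a,b)$ and $j\in I$, let $g_j^I(z)$ be $S_j(z)$ minus the linear interpolation of $S_a(z)$ and $S_b(z)$. Put $g_j^I=0$ for $j\notin I$. Then

$$
g_j^I(z)=\sum_{i\in I}\frac{(\min(i,j)-a)(b-\max(i,j))}{b-a}\,u_i,\qquad j\in I.\tag{C.1}
$$

Write $L_I(z)=z_{a+1}-z_b=\sum_{i\in I}u_i$. For any sequence $w$, write $w(I)=\sum_{i\in I}w_i$.

**Lemma C.1.** *Consider intervals $I=(a,b)$ whose ranges $(a,b]$ are disjoint. Let $w_j\ge0$ and $Y=\sum_I\sum_{j\in I}w_jg_j^I$. Under any linear exponential tilt of $\mu$, restricted to any convex set and normalized,*

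$$
\operatorname{Var}Y\le E\sum_Iw(I)^2L_I^2.
$$

**Proof.** Let $\bar v_I$ be the mean of $v_{a+1},\dots,v_b$. Keeping only the factors $z_i-z_j$ within each range, we get

$$
v^\top\nabla^2(-\ln\omega)\,v\ \ge\ \sum_I\frac{b-a}{L_I^2}\sum_{a<i\le b}(v_i-\bar v_I)^2\ \ge\ \sum_I\frac{\max_jg_j^I(v)^2}{L_I^2}.
$$

The last step uses $g_j^I(v)=\sum_{a<i\le j}(v_i-\bar v_I)$. The Cauchy–Schwarz inequality and Result 5 finish the proof. □

Fix $x$ with $1/2\le V(x)\le1$, and take $\lambda$ from (A.1). The function $F(s)=\ln\mu\{S\le s\}$ is concave by Result 1. It is nondecreasing, and $F(ts)=F(s)+d\ln t$. Hence a supergradient $\nu$ at $\bar S$ satisfies $\nu\ge0$ and $\nu\cdot\bar S=d$.

For $h=1,2,4,\dots$, form the blocks

$$
\{j\le q/2:\ h\le j<2h\}\qquad\text{and}\qquad\{j>q/2:\ h\le q-j<2h\}.
$$

The nonempty ones partition $\{1,\dots,q-1\}$, and $\sum\sqrt h\le C\sqrt q$ over them.

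**Lemma C.2.** *For each block $B$, the three products $\nu(B)\bar u(B)$, $\lambda(B)\bar u(B)$ and $\lambda(B)u^x(B)$ are at most $32h$. Here $u^x$ denotes the spacings of $x$.*

**Proof.** For $I=(a,b)$, let $T$ contract $z_{a+1},\dots,z_b$ toward their mean by the factor $1-\delta$. It maps $\mathcal C$ into itself, and $S(Tz)=S(z)-\delta g^I(z)$.

The Jacobian of $T$ and the factors $z_i-z_j$ within the range together change by a factor at least $(1-\delta)^{(b-a)^2}$. The rest of $\omega$ is a symmetric log-concave function of these coordinates, as long as they stay between their two neighbours. It cannot decrease, because $T$ averages permutations of them.

Now $T$ maps $\{S\le\bar S\}$ into $\{S\le\bar S-\delta g^I(\bar x)\}$. Therefore

$$
F(\bar S-\delta g^I(\bar x))\ge F(\bar S)+(b-a)^2\ln(1-\delta).
$$

The same change of variables in $Z(\lambda)$ gives $(1-\delta)^{(b-a)^2}E_\lambda e^{\delta\lambda\cdot g^I}\le1$. Apply the supergradient inequality to the first bound and Jensen's inequality to the second, and let $\delta\to0$. This yields

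$$
\nu\cdot g^I(\bar x)\le(b-a)^2,\qquad \lambda\cdot g^I(\bar x)\le(b-a)^2.
$$

Moreover, (A.1) implies $\lambda\cdot g^I(x)\le\lambda\cdot g^I(\bar x)$.

For a block of the first kind, take $I=(0,\min(4h,q))$. The kernel in (C.1) is at least $h/2$ on $B\times B$, which proves the claim. Blocks of the second kind are handled by reflection. □

We use the following observation twice. Given nonnegative weights on $B$, one can remove at most $\sqrt h$ indices so that each remaining run carries at most a fraction $h^{-1/2}$ of the total weight.

**Step 1: a bound on $Z(\lambda)$.** Cut each block in this way for the weights $\bar u$. Mark the cut points, the endpoints of the blocks, and $q$. There are $O(\sqrt q)$ marked indices.

At each marked index, require $|S_j-\bar S_j|\le\bar x_1/d$. Every other index $j$ lies in an interval $I$ between consecutive marked indices of some block $B$. There, require

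$$
|g_j^I(z)-g_j^I(\bar x)|\le t_B:=C_1\ln(2h)\,\bar u(B)/\sqrt h.
$$

By Result 2, $S_j$ has standard deviation at most $2q\bar x_1$. By Lemma C.1 and Result 2, $g_j^I$ has standard deviation at most $C\bar u(B)/\sqrt h$. In Lemma A.1, each marked index thus costs $O(\ln d)$. If $C_1$ is large, all the unmarked indices of a block together cost $O(1)$. The event has probability at least $e^{-C\sqrt q\ln d}$.

On this event $|S_j-\bar S_j|\le\Delta_j$, where $\Delta_j=\bar x_1/d+t_B$ for $j\in B$, and $\Delta_q=\bar x_1/d$. Both $\|\lambda\|_1$ and $\|\nu\|_1$ are at most $d/\bar x_1$. So Lemma C.2 gives $(\lambda+\nu)\cdot\Delta\le C\sqrt q\ln d$. Converting probability to volume,

$$
\ln Z(\lambda)+d-\lambda\cdot\Delta-C\sqrt q\ln d\ \le\ F(\bar S+\Delta)\ \le\ F(\bar S)+\nu\cdot\Delta.
$$

Since $F(\bar S)\le\ln V(x)\le0$, we conclude that

$$
Z(\lambda)e^d\le e^{C\sqrt q\ln d}.\tag{C.2}
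$$

**Step 2: a small set around $x$.** Cut each block again, now for all three weights $\lambda$, $\bar u$ and $u^x$. In each run that meets the support of $\lambda$, let $a$ and $b$ be the first and last support points. Keep $I=(a,b)$ if it is nonempty. There are $O(\sqrt q)$ such intervals, and Lemma C.2 gives

$$
\lambda(I)L_I(x)\le32,\qquad\lambda(I)L_I(\bar x)\le32.
$$

Let $J$ contain $q$, the cut points, all these $a$ and $b$, and their neighbours in $\{1,\dots,q\}$. Then $|J|\le C\sqrt q$. Define

$$
\mathcal E_x=\{z\in\mathcal C:\ |S_j(z)-S_j(x)|\le x_1/d\ \text{ for all }j\in J\},\qquad Y=\sum_I\sum_{j\in I}\lambda_jg_j^I.
$$

We have $\|\lambda\|_1\le d/x_1$, and $S(x)=\bar S$ on the support of $\lambda$. Hence on $\mathcal E_x$,

$$
\lambda\cdot S\le d+1+Y-E_\lambda Y,\qquad \lambda(I)L_I\le36.
$$

For large $C_2$, the convex set $\mathcal D=\{\sum_I\lambda(I)^2L_I^2\le C_2\sqrt q\}$ therefore contains $\mathcal E_x$. It also has $P_\lambda(\mathcal D)\ge1/2$, by Result 2 and Markov's inequality.

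By Lemma C.1, the second derivative of $t\mapsto\ln E_\lambda[e^{tY}\mid\mathcal D]$ is at most $C_2\sqrt q$. In addition,

$$
|E_\lambda[Y\mid\mathcal D]-E_\lambda Y|\le(2\operatorname{Var}_\lambda Y)^{1/2}\le Cq^{1/4}.
$$

Combining these bounds with (C.2),

$$
\mu(\mathcal E_x)\le Z(\lambda)e^{d+1}E_\lambda\big[1_{\mathcal D}\,e^{Y-E_\lambda Y}\big]\le e^{C\sqrt q\ln d}.
$$

**Step 3: counting.** Choose $t$ with $V(t1_1)=1$. By (2), every $x$ with $1/2\le V(x)\le1$ has $t/(2q)\le x_1\le t$ and $S_j(x)\le qt$.

Record its set $J$ and the values $S_j(x)$, $j\in J$, on a grid of mesh $t/(2qd)$. There are at most $e^{C\sqrt q\ln d}$ possible records. All points with the same record as $x$ lie in $\mathcal E_x$. Since $\{1/2\le V\le1\}$ has half the volume of $K_*$, the upper bound follows. □

### C.2. Lower bound

We show that every orbit hull fills only a small part of its circumscribed Euclidean ball. We may assume that $q$ is large. Put $m=\sqrt q$, and let $P(dz)\propto\omega(z)e^{-\|z\|^2/2}dz$ be the law of the singular values of a standard Gaussian matrix.

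**Lemma C.3.** *With $P$-probability at least $1-3e^{-q/2}$,*

$$
\max_i|z_i-\sqrt k|\le2m,\qquad \sum_{i,j}\min\{1,|z_i-z_j|^{-2}\}\le Cm^3.\tag{C.3}
$$

**Proof.** The first condition fails with probability at most $2e^{-q/2}$ [6].

The mode $\zeta$ of $P$ satisfies $\nabla\ln\omega(\zeta)=\zeta$. This holds also if $k=q$ and $\zeta_q=0$, by evenness. Homogeneity gives $\|\zeta\|^2\le kq$.

When $\|\nabla\ln\omega\|^2$ is expanded, the mixed terms cancel, as in the classical Calogero identity (see [7]). Thus

$$
\|\zeta\|^2=2\sum_{i<j}\big[(\zeta_i-\zeta_j)^{-2}+(\zeta_i+\zeta_j)^{-2}\big]+(k-q)^2\sum_i\zeta_i^{-2},
$$

where the last term is absent if $k=q$. Since $\sum\zeta_i^{-2}\ge q/k$, we get $\sum_{i<j}(\zeta_i-\zeta_j)^{-2}\le q^2$.

The density of $P$ is $e^{-\|z-\zeta\|^2/2}$ times a function that is nonincreasing along rays from $\zeta$. So $\|z-\zeta\|^2$ is stochastically dominated by $\chi_q^2$. It is at most $5q$ with probability at least $1-e^{-q}$.

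On this event, let $n_a$ count the $z_i$ in $[a,a+1)$, for integer $a$. Let $p_a^2$ be the mean of $(z_i-\zeta_i)^2$ over them. At least half of the corresponding $\zeta_i$ lie in an interval of length $1+3p_a$. Applying convexity to their consecutive gaps gives the first of the two bounds

$$
\sum_{a:\,n_a\ge4}\frac{n_a^3}{(1+p_a)^2}\le Cq^2,\qquad \sum_an_a(1+p_a)^2\le Cq.
$$

The second follows from $\|z-\zeta\|^2\le5q$. Cauchy–Schwarz yields $\sum n_a^2\le Cm^3$, and the double sum in (C.3) is at most $C\sum n_a^2$. □

Fix $x$ with $\|x\|^2=d$, and a small constant $\eta>0$ to be chosen below. Let $A$ be the set of $z$ that satisfy (2), (C.3) and $\|z\|^2\ge d-2\eta m$. We claim that

$$
P(A)\le e^{-cm}.\tag{C.4}
$$

Put $H_z(t)=\sum_i(z_i-t)_+$. For $z\in A$, condition (2) gives $H_z\le H_x$ on $[0,\infty)$, and

$$
\int_0^\infty(H_x-H_z)\,dt=\tfrac12(\|x\|^2-\|z\|^2)\le\eta m.
$$

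Assume that $A$ is nonempty and fix $z^0\in A$. For smooth $f$ vanishing near zero, $\sum_if(z_i)=\int_0^\infty f''H_z$. Hence

$$
\Big|\sum_if(z_i)-\sum_if(z_i^0)\Big|\le2\eta m\|f''\|_\infty,\qquad z\in A.\tag{C.5}
$$

Fix a smooth nonzero $\psi$ supported in $(0,1)$. For $a\in a_0+\mathbb Z$ with $a\ge\sqrt k/4$, set

$$
Y_a(z)=\sum_i\psi(z_i-a),\qquad W_a(z)=\sum_i\psi'(z_i-a)^2.
$$

Since $\|z^0\|^2\ge d/2$ and $z_1^0\le3\sqrt k$, at least $q/36$ entries of $z^0$ exceed $\sqrt k/2$. By averaging over $a_0$, we can arrange that $\sum_aW_a(z^0)\ge cm^2$. By (C.3), only $O(m)$ terms are nonzero, and their squares sum to $O(m^3)$. Cauchy–Schwarz then gives a set $\mathcal A$ of at least $cm$ indices with $W_a(z^0)\ge cm$.

We now use a smooth change of variables, a standard device for eigenvalue distributions [9]. For $\sigma\in\{\pm1\}^{\mathcal A}$ and a small constant $\alpha$, define

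$$
(T_\sigma z)_i=z_i+\xi(z_i),\qquad \xi(t)=\frac\alpha m\sum_{a\in\mathcal A}\sigma_a\psi'(t-a).
$$

This map is injective, preserves order, and preserves each interval $[a,a+1]$. Let $R_\sigma(z)$ be its Jacobian times the ratio of the densities of $P$ at $T_\sigma z$ and at $z$. With $\xi_i=\xi(z_i)$,

$$
R_\sigma R_{-\sigma}=\prod_i(1-\xi'(z_i)^2)\Big(1-\frac{\xi_i^2}{z_i^2}\Big)^{k-q}e^{-\xi_i^2}\ \prod_{i<j}\prod_{\pm}\Big(1-\frac{(\xi_i\pm\xi_j)^2}{(z_i\pm z_j)^2}\Big).
$$

Both $|\xi|$ and $|\xi'|$ are at most $C\alpha/m$, and $\xi$ vanishes below $\sqrt k/4$. By (C.3), the product is at least $e^{-C\alpha^2m}$ on $A$. Consequently

$$
P(T_\sigma A)+P(T_{-\sigma}A)\ge2e^{-C\alpha^2m}P(A).\tag{C.6}
$$

Apply (C.5) to signed sums of the translates of $\psi$ and of $\psi'^2$. With Taylor's formula, this gives, for $z\in A$,

$$
\sum_{a\in\mathcal A}\Big|Y_a(T_\sigma z)-Y_a(z^0)-\frac\alpha m\sigma_aW_a(z^0)\Big|\le C\eta m+C.
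$$

For distinct words of a code from Result 3, the vectors $(\frac\alpha m\sigma_aW_a(z^0))_a$ are at 1-norm distance at least $c\alpha m$. If $\eta$ is small compared with $\alpha$, the sets $T_\sigma A$ are therefore pairwise disjoint over the code. So are the sets $T_{-\sigma}A$. Summing (C.6) gives $P(A)\le e^{C\alpha^2m-|\mathcal A|/8}$. Choosing first $\alpha$ and then $\eta$ proves (C.4).

Let $v$ be the volume of the ball of radius $\sqrt d$ in $\mathbb R^d$. On this ball the Gaussian density is at least $c/(v\sqrt d)$, by Stirling's formula. The part of the ball with $\|z\|^2<d-2\eta m$ has volume at most $e^{-\eta m}v$. Together with Lemma C.3 and (C.4), this gives

$$
V(x)\le C\sqrt d\,e^{-cm}\,v\qquad\text{whenever }\|x\|^2=d.
$$

By homogeneity, $K_*$ contains a Euclidean ball of volume $e^{c\sqrt q}/(C\sqrt d)$. □

## Appendix D. Proof of Proposition 4.1

The argument follows the pattern of universal decoding [16], with the converse of Verdú and Han [23].

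Let $b_i=U_i^\top X^\top y$, and let $b$ be this vector for the true candidate. Its density $p$ is symmetric and log-concave. Given $b$, each other $b_i$ is uniform on the sphere of radius $\|b\|$.

**Converse.** Let $p_0$ be any positive rotation-invariant density. Take as reference the law under which $X^\top y$ has density $p_0$ and is independent of the $U_i$. The likelihood ratio of candidate $i$ is then $p(b_i)/p_0(b_i)$. Under any rule, the probability of being correct while $p(b)/p_0(b)\le\delta M$ is at most $\delta$, since the decision regions are disjoint. Hence

$$
P\big(p(b)/p_0(b)\le\delta M\big)\le e_B(M)+\delta.\tag{D.1}
$$

**The minimax criterion.** It selects the smallest $V(b_i)$. The set $\{p\ge p(b)\}$ contains the orbit hull of $b$, so $V(b)\le1/p(b)$. The star-shaped set $\{V\le V(b)\}$ has volume $e^{r_k}V(b)$. Let $v(b)$ be the volume of the ball of radius $\|b\|$. Given $b$, a particular false candidate wins or ties with probability at most

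$$
\frac{e^{r_k}}{p(b)\,v(b)}.\tag{D.2}
$$

**(a)** Let $p_0$ be the spherical average of $p$. Then $g=kv(b)p_0(b)$ is the density of $\ln\|b\|$, evaluated at $\ln\|b\|$.

Let $s^2$ be the variance of an entry of $b$. By Result 2 and Markov's inequality, $\delta s\le\|b\|\le s\sqrt{k/\delta}$ with probability at least $1-3\delta$. Thus

$$
P(g\le\delta^2/k)\le3\delta+\frac{\delta^2}{k}\ln\big(\sqrt k\,\delta^{-3/2}\big)\le4\delta.
$$

Outside this event and the event in (D.1), the bound (D.2) is at most $e^{r_k}k^2/(\delta^3M)$. A union bound over the false candidates proves (a).

**(b)** Let $p_0$ be the density of $\mathcal N(0,s^2I)$. By the law of large numbers, both $k^{-1}\ln[p(b)v(b)]$ and $k^{-1}\ln[p(b)/p_0(b)]$ converge to $D$ in probability. The first assertion follows from (D.2) and Theorem 3.1. The second follows from (D.1), since $\delta$ is arbitrary. □
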